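\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\thi}{\theta_\infty}
\newcommand{\gai}{\gamma_\infty}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sC}{\mathsf{C}}
\begin{document}

\title{The Effect of Mobility on the Minimum Delay of Size-Aware Offloading Near the Wi-Fi Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile user who generates more traffic than Wi-Fi can carry can approach the highest offloading efficiency only by accepting a growing delay. We determine how slowly this delay can grow when file sizes are known on arrival and transmissions can be preempted. We use the model of Zhou, Ye and Lee, with a two-state Markov channel, Poisson arrivals and exponential file sizes, at a load between the Wi-Fi capacity and the total capacity. At gap $\eps$ from the highest efficiency, their deadline strategy has mean delay $\Omega(1/\eps)$. We prove that, as $\eps\to0$, the minimum mean number of buffered files over all causal strategies is $\log_\gamma\ln(1/\eps)+O(1)$, where $\gamma$ is an explicit increasing function of the mobility. We also find the minimum, up to an additive constant, for every horizon over which the terminal knows its future Wi-Fi coverage. A horizon of $\ln(1/\eps)$ replaces $\gamma$ by its limit at infinite speed. For heavy-tailed Weibull sizes, and for power-law sizes with finite variance, the leading term depends on neither the mobility nor the horizon.
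\end{abstract}

\section{Introduction}
A terminal carried through a city meets Wi-Fi hotspots only from time to time. By holding files back for the next hotspot, it raises its offloading efficiency, the fraction of its data sent through Wi-Fi, and it pays in delay \cite{howMuch,German}. The tradeoff is sharpest when the traffic exceeds the Wi-Fi capacity. The efficiency is then close to its maximum only if the buffer is almost never empty inside a hotspot.

Zhou, Ye and Lee \cite{ZYL} analyzed a strategy that waits for an exponential deadline after each loss of Wi-Fi. From numerical curves and two limiting cases, they concluded that mobility lowers the delay paid for a given efficiency. Ref.~\cite{ZYL2} optimized the deadline, and \cite{sizing} assigned flows to the two networks by a size cutoff. These works do not determine the least delay over all strategies. The closest results of that kind are logarithmic. Neely \cite{Neely} obtained a logarithmic energy--delay tradeoff with packet dropping. Spencer, Sudan and Xu \cite{SSX} showed that an overloaded queue which diverts jobs without seeing their sizes needs mean length of order $\ln(1/\eps)$ to idle at most a fraction $\eps$ of the time. Its length can be kept bounded if arrivals and services are both foreseen far enough ahead \cite{SSX,Xu}.

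In this paper, we find how far the tradeoff of \cite{ZYL} can be improved when the load lies between the Wi-Fi capacity and the total capacity. The terminal sees the sizes of its files and may preempt transmissions. It may know its Wi-Fi coverage $\Delta\in[0,\infty]$ time units ahead, but it never foresees arrivals. Let $\eps$ be the gap to the highest efficiency, and put
\begin{equation}\label{LM}
L=\ln(1/\eps),\qquad M=\min\{\max\{\Delta,1\},L\}.
\end{equation}
For exponential sizes and arrival rate $\lambda$, we prove that the minimum mean delay per file satisfies
\begin{equation}\label{main}
\lambda D^*(\eps,\Delta)=\frac{\ln M}{\ln\gai}+\frac{\ln(L/M)}{\ln\gamma}+O(1)
\end{equation}
as $\eps\to0$, uniformly in $\Delta$. Here $\gamma>1$ increases with the mobility, and its limit $\gai$ is the ratio of the load to the Wi-Fi capacity. The minimum is thus doubly logarithmic in $1/\eps$, while the deadline strategy needs $\Omega(1/\eps)$. Mobility and foresight change the coefficient and not the order, so their effect can be read only from bounds whose leading constants agree.

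The idea is that a few large files protect the Wi-Fi link from idling as well as many small ones. A file queued behind $v$ units of data is needed at a rate of about $e^{-(\gamma-1)v}$. Files of size $x$ arrive at a rate of about $e^{-x}$, so that position can be kept filled with a file of size $(\gamma-1)v$, and no larger. Each further file therefore multiplies the reserve by $\gamma$, and a reserve of order $L$ is required.

We borrow several tools. Our strategy uses the shortest-remaining-processing-time (SRPT) order \cite{Schrage}, which is known to gain a logarithmic factor in the heavily loaded \emph{M/M/1} queue \cite{Bansal}, and we adapt its busy-period argument \cite{SM}. Forcing idleness by a rare shortage of arrivals is the usual route to logarithmic lower bounds \cite{Neely,Xu}. Counting jobs through size-truncated workloads follows \cite{SGH}, and a queue of large jobs keeps a server busy in \cite{CARD}. Our contribution is a pair of counting bounds that agree file by file.

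Section II describes the model and our strategy. Section III derives the two bounds and proves (\ref{main}). Section IV compares the result with the deadline strategy, discusses mobility, and treats other size distributions. Section V gives our conclusions.

\section{Delayed Offloading of Terminals With Known File Sizes}
As in \cite{ZYL}, the channel $J(t)$ is a stationary Markov chain. It leaves state $\sF$ (Wi-Fi available) at rate $f_F=f/R$ and state $\sC$ (cellular only) at rate $f_C=f/(1-R)$. Here $R\in(0,1)$ is the Wi-Fi available ratio and $f>0$ is the mobility. The cellular and Wi-Fi rates are $\mu_1$ and $\mu_2$.

Files arrive in a Poisson process of rate $\lambda$, independently of the channel. Their sizes are independent copies of $S>0$, with $E[S]=1$ and $E[S^2]<\infty$. In \cite{ZYL}, $S$ is exponential. We assume throughout that
\begin{equation}\label{load}
m:=R\mu_2<\lambda<\bar\mu:=R\mu_2+(1-R)\mu_1 .
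\end{equation}

A \emph{strategy with horizon $\Delta$} decides at each time $t$ what to send on each link. It may use the arrival times and sizes up to $t$, the channel up to $t+\Delta$, and independent randomness. Interrupted files resume without loss. The buffer is empty at time $0$. At time $t$ it holds $N(t)$ files, whose total remaining size is the backlog $Z(t)$. Following Little's law, we define the mean delay and the efficiency by
\begin{align*}
D&=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^TE[N(t)]\,dt,\\
\eta&=\liminf_{T\to\infty}\frac{E[\text{data sent through Wi-Fi by time }T]}{\lambda T}.
\end{align*}
The \emph{gap} of a strategy is $m/\lambda-\eta\ge0$, and $D^*(\eps,\Delta)$ is the infimum of $D$ over strategies with horizon $\Delta$ and gap at most $\eps$.

Our lower bounds place no restriction on the cellular link, and our strategy uses one link at a time. The results therefore hold with or without concurrent transmission. Positive constants $c,C$ may change from line to line. Like all implied constants, they depend only on $\lambda,\mu_1,\mu_2,R,f$ and the law of $S$.

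For a time interval $I$, let $K(I)=\mu_2\int_I1\{J(t)=\sF\}\,dt$ be the Wi-Fi capacity. Let $A(I)$ be the data arriving in $I$, and $A_x(I)$ the part of it in files larger than $x$. Put $X=K-A$. We extend the channel and the arrivals to negative times as stationary processes.

\subsection{Delayed Offloading Procedure}
The \emph{reserve strategy} has one parameter $w\ge1$. From the known coverage, the terminal computes the margin
\begin{equation}\label{B}
B(t)=\sup_{0\le r\le\Delta}\big\{K(t,t+r]-mr-r^{2/3}\big\}\ge0 ,
\end{equation}
which is zero if $\Delta=0$. It then follows three rules:
\begin{enumerate}
\item In state $\sF$, transmit through Wi-Fi whenever $Z(t)>0$.
\item In state $\sC$, transmit through the cellular network exactly when $Z(t)>w+B(t)$.
\item Always send the file with the least remaining size, breaking ties by arrival time.
\end{enumerate}
The function $B$ is $\mu_2$-Lipschitz, and it is nondecreasing while the channel stays in $\sC$. Hence a paused terminal remains paused until the next arrival or channel transition, and the procedure is well defined.

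\subsection{Two Decay Rates}
Let $\Lambda(s)$ be the larger eigenvalue of
\[
\begin{pmatrix}s\mu_2-f_F&f_F\\ f_C&-f_C\end{pmatrix},
\]
and let $h_s$ be its positive right eigenvector with $h_s(\sF)=1$. The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=m$. It satisfies
\begin{equation}\label{eig}
s\mu_2=\Lambda(s)\Big(1+\frac{f_F}{f_C+\Lambda(s)}\Big).
\end{equation}
For $s\ge0$, put $\Phi(s)=\lambda E[1-e^{-sS}]$ and
\[
\omega(s)=\Lambda(s)-\Phi(s),\qquad \omega_\infty(s)=ms-\Phi(s).
\]
Both functions are strictly convex, vanish at $0$ with slope $m-\lambda<0$, and tend to infinity. Let $\theta$ and $\thi$ be their respective positive roots. Since $\omega>\omega_\infty$ on $(0,\infty)$, we have $\theta<\thi$.

For exponential sizes we write $\gamma=1+\theta$ and $\gai=1+\thi$. Then $\Phi(s)=\lambda s/(1+s)$, so $\gai=\lambda/m$. By (\ref{eig}), $\gamma$ is the root in $(1,\infty)$ of
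\begin{equation}\label{gamma}
\frac{\mu_2\gamma}{\lambda}=1+\frac{(1-R)/R}{1+(1-R)\lambda(1-1/\gamma)/f}.
\end{equation}

We use some standard facts \cite{Asmussen}. From either initial state, $h_s(J(t))e^{sK(0,t]-\Lambda(s)t}$ is a martingale, and for $s\ge0$ so is
\begin{equation}\label{mart}
h_s(J(t))\,e^{sX(0,t]-\omega(s)t}.
\end{equation}
Thus, for $0\le s\le\thi$,
\begin{equation}\label{mgf}
Ee^{sX(I)}\le Ce^{\omega(s)|I|},\quad Ee^{-sA(I)}=e^{-\Phi(s)|I|}.
\end{equation}
Since $\Lambda(s)\le ms+Cs^2$ for $|s|\le1$ and $0\le K(I)\le\mu_2|I|$, Chernoff's bound gives
\begin{equation}\label{conc}
P\big\{\big|K(I)-m|I|\big|\ge z\big\}\le Ce^{-cz^2/|I|}.
\end{equation}
Finally, for each $\kappa>0$, the variables
\begin{subequations}\label{drift}
\begin{align}
&\sup_{u\le t}\big\{|K(u,t]-m(t-u)|-\kappa(t-u)\big\},\\
&\sup_{u\le t}\big\{A(u,t]-(\lambda+\kappa)(t-u)\big\}
\end{align}
\end{subequations}
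have finite means. For the first, sum (\ref{conc}) over integer lengths. The second has mean $\lambda E[S^2]/(2\kappa)$ by the Pollaczek--Khinchin formula. Taking unit sizes covers the number of arrivals as well.

\section{Analysis of Mean Delay and Offloading Efficiency}
We bound the number of files from both sides by cutting the backlog into intervals. Under any strategy, each interval of a suitable length usually contains the end of some file. Under the reserve strategy, each slightly shorter interval usually contains the start of at most one.

\subsection{Wasted Wi-Fi Capacity}
Let $V_x(t)$ be the remaining data in buffered files whose \emph{original} size is at most $x$. Define $\delta(x)=E[S;S>x]$ and
\[
q(x,v)=\limsup_{T\to\infty}\frac1T\int_0^TP\{V_x(t)\le v\}\,dt .
\]

\begin{lemma}\label{waste}
For any strategy with horizon $\Delta$ and gap at most $\eps$, any $x\in(0,\infty]$ and any $v\ge1$,
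\begin{subequations}
\begin{align}
q(x,v)&\le Cv\,e^{\theta v+2\lambda\Delta}\big(\eps+\delta(x)\big),\label{qa}\\
q(x,v)&\le e^{\thi v+Cv^{2/3}}\big(\eps+\delta(x)\big)+Ce^{-cv^{1/3}}.\label{qb}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Let $U(I)$ be the Wi-Fi capacity in $I$ that is not spent on files of original size at most $x$. Capacity is left unused at a long-run rate of at most $\lambda\eps$, and larger files bring data at rate $\lambda\delta(x)$. So for each $\ell>0$,
\begin{equation}\label{avg}
\limsup_{T\to\infty}\frac1T\int_0^T\!EU(t,t+\ell]\,dt\le\lambda\ell\big(\eps+\delta(x)\big).
\end{equation}
Only data that is present or newly arrived can be sent, so
\begin{equation}\label{short}
U(t,t+\ell]\ge X(t,t+r]-V_x(t),\qquad 0\le r\le\ell .
\end{equation}

To prove (\ref{qa}), let $\Delta<\infty$ and $y=v+1$. Let $T_y$ be the first time at which $X(0,\cdot]$ reaches $y$. This process has no upward jumps and tends to $-\infty$. For $s\in[\theta,\theta+1]$, the martingale (\ref{mart}) is bounded up to $T_y$ and tends to zero on $\{T_y=\infty\}$. Optional stopping gives, from either channel state,
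\[
ce^{-sy}\le E\big[e^{-\omega(s)T_y};T_y<\infty\big]\le Ce^{-sy}.
\]
In particular, $P\{T_y<\infty\}\le Ce^{-\theta y}$. For $s=\theta+1/y$, convexity gives $\omega(s)\ge\omega'(\theta)/y$, and hence
\[
P\{T_y\le by\}\ge\big(c/e-Ce^{-b\omega'(\theta)}\big)e^{-\theta y}.
\]
Fix $b$ so that the bracket is positive, and take $\ell=\Delta+by$. Condition on what the terminal knows at time $t$. With probability $e^{-\lambda\Delta}$ nothing arrives in $(t,t+\Delta]$, so that $X(t,t+\Delta]\ge0$. The Markov property at $t+\Delta$ and (\ref{short}) now give
\[
EU(t,t+\ell]\ge ce^{-\lambda\Delta-\theta v}P\{V_x(t)\le v\}.
\]
As $\ell\le Cve^{\lambda\Delta}$, (\ref{avg}) yields (\ref{qa}).

To prove (\ref{qb}), we may assume that $v$ is large. Let $\lambda'=\Phi'(\thi)<m$, and choose $\ell$ by $(m-\lambda')\ell=v+1+2v^{2/3}$. With $I=(t,t+\ell]$, consider
\[
\mathcal A=\{|A(I)-\lambda'\ell|\le v^{2/3}\},\quad
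\mathcal K=\{K(I)\ge m\ell-v^{2/3}\}.
\]
On $\mathcal A\cap\mathcal K$ we have $X(I)\ge v+1$. By (\ref{conc}), $\mathcal K$ fails with probability at most $Ce^{-cv^{1/3}}$. Under the probability measure with density $e^{\thi(m\ell-A(I))}$, the variable $A(I)$ has mean $\lambda'\ell$ and variance $O(v)$. By Chebyshev's inequality, this measure gives $\mathcal A$ probability at least $1/2$. Therefore
\[
P(\mathcal A)\ge\tfrac12e^{-\thi(v+1+3v^{2/3})}.
\]
For every horizon, $\mathcal A$ is independent of the pair $(V_x(t),\mathcal K)$. Thus
\[
EU(I)\ge P(\mathcal A)\big(P\{V_x(t)\le v\}-Ce^{-cv^{1/3}}\big),
\]
and (\ref{avg}) yields (\ref{qb}).
\end{IEEEproof}

\subsection{Lower Bound on Mean Delay}
\begin{lemma}\label{lower}
For any strategy and any finite family of disjoint intervals $(v_k,v_k+x_k]$ with $v_k\ge1$,
\[
\lambda D\ge\sum_k\big(1-q(x_k,v_k)\big).
\]
\end{lemma}
\begin{IEEEproof}
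List the buffered files by increasing original size, and form the partial sums of their remaining sizes. If $V_{x_k}(t)>v_k$, the first partial sum above $v_k$ ends with a file of size at most $x_k$. This sum lies in $(v_k,v_k+x_k]$. The intervals are disjoint, so $N(t)\ge\sum_k1\{V_{x_k}(t)>v_k\}$. Take expectations and average over $t$.
\end{IEEEproof}

\subsection{Backlog of the Reserve Strategy}
We first show that the backlog exceeds $w$ by little.

\begin{lemma}\label{excess}
Under the reserve strategy, $G(t)=(Z(t)-w)^+$ satisfies $E[G(t)]\le C$ for all $t$, $w$ and $\Delta$.
\end{lemma}
\begin{IEEEproof}
If $B(0)>y+\mu_2$ with $y>0$, then $K(0,n]-mn>y+n^{2/3}$ for some integer $n$, and necessarily $n\ge y/\mu_2$. By (\ref{conc}), this has probability at most $C\sum_{n\ge y/\mu_2}e^{-cn^{1/3}}$. Hence $E[B(0)^2]\le C$, uniformly in $\Delta$.

While $Z>w+B$, the terminal uses the full capacity $\bar K(I)=\mu_1|I|+(1-\mu_1/\mu_2)K(I)$, whose mean rate is $\bar\mu$. Looking back to the last time with $Z\le w+B$, we get
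\[
G(t)\le\sup_{u\le t}\{B(u)+A(u,t]-\bar K(u,t]\}.
\]
Split the negative drift $\lambda-\bar\mu=-3\kappa$ equally among the three terms. Those with $A$ and $\bar K$ have bounded mean by (\ref{drift}). The remaining one is
\[
\sup_{u\le t}\{B(u)-\kappa(t-u)\}\le\mu_2+\sum_{n\ge0}\big(B(t-n)-\kappa n\big)^+,
\]
and its mean is at most $C(1+E[B(0)^2])$.
\end{IEEEproof}

A past drop of the backlog consumes large files, and the loss lasts until new large files arrive. We measure it by
\[
H_x(t)=\sup_{0\le u\le t}\big\{w-Z(u)-A_x(u,t]\big\},
\]
which is nondecreasing in $x$. With $c_0=-\omega(\theta/2)>0$ and a large constant $C$, let
\begin{equation}\label{Psi}
\Psi(v)=C\min\big\{ve^{-\theta v},\;e^{-\thi v+Cv^{2/3}}+e^{-c_0\Delta}\big\}.
\end{equation}

\begin{lemma}\label{drop}
The reserve strategy has gap at most $\mu_2\Psi(w)/\lambda$. If $v\ge1$ and $P\{S>x\}>0$, then
\begin{equation}\label{H}
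\limsup_{t\to\infty}P\{H_x(t)\ge v\}\le\frac{\Psi(v)}{P\{S>x\}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first time $t_0$ of cellular transmission is almost surely finite. Otherwise $Z(t)\ge-X(0,t]$ would grow linearly while $B(t)=o(t)$, contradicting rule 2. For $u\ge t_0$, let $u'\le u$ be the last time of cellular transmission. Then $Z(u')\ge w+B(u')$, so
\begin{equation}\label{deficit}
w-Z(u)\le X(u',u]-B(u').
\end{equation}
Times $u<t_0$ contribute at most $w-A_x(t_0,t]$ to $H_x(t)$, and this tends to $-\infty$. By stationarity, it suffices to bound the probability that
\begin{equation}\label{pair}
X(u',u]-B(u')-A_x(u,0]>v-1
\end{equation}
for some $u'\le u\le0$. We may assume that $v$ is large.

Choose integers $n,j\ge0$ such that $u\in[-n-1,-n]$ and $I=(-n-1-j,-n-1]$ is the longest interval of this form inside $(u',u]$, possibly empty. Then $j\le u-u'\le j+2$. The left side of (\ref{pair}) is at most
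\begin{equation}\label{first}
X(I)-A_x(-n,0]+C .
\end{equation}
If $u-u'\le\Delta$, then by (\ref{B}) it is also at most
\begin{equation}\label{second}
mj+j^{2/3}-A(I)-A_x(-n,0]+C .
\end{equation}
We apply Chernoff's bound with a parameter $s\in[\theta/2,\thi]$ and sum over $n$ and $j$. The term $A_x(-n,0]$ is independent of the others. Since $1-e^{-sS}$ increases with $S$, we have $\lambda E[1-e^{-sS};S>x]\ge\Phi(s)P\{S>x\}$, and so
\begin{equation}\label{sumn}
\sum_{n\ge0}Ee^{-sA_x(-n,0]}\le\frac{C}{P\{S>x\}}.
\end{equation}
It remains to bound the sums over $j$, using (\ref{mgf}).

First use (\ref{first}) for all pairs, with $s=\theta-1/v$. Convexity gives $\omega(s)\le-c/v$, so
\[
e^{-sv}\sum_je^{\omega(s)j}\le Cve^{-\theta v}.
\]
This is the first bound in (\ref{Psi}).

For the second, split the pairs. For $u-u'>\Delta$, use (\ref{first}) with $s=\theta/2$. These pairs have $j\ge\Delta-2$ and contribute at most $Ce^{-c_0\Delta}$. For $u-u'\le\Delta$, use (\ref{second}) with $s=\thi-v^{-1/3}$. Then $\omega_\infty(s)\le-cv^{-1/3}$. Since $\thi j^{2/3}\le\frac c2jv^{-1/3}+Cv^{2/3}$ for all $j$,
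\[
e^{-sv}\sum_je^{\omega_\infty(s)j+sj^{2/3}}\le e^{-\thi v+Cv^{2/3}}.
\]
This proves (\ref{H}).

The same estimate with $u=0$ needs no sum over $n$. With $v=w$ and (\ref{deficit}), it gives $\limsup_tP\{Z(t)=0\}\le\Psi(w)$. Wi-Fi capacity is lost only when $Z(t)=0$, which gives the bound on the gap.
\end{IEEEproof}

\subsection{Upper Bound on Mean Delay}
Call an increasing sequence $v_0,v_1,\dots$ with $v_0\ge1$ a \emph{ladder}, and call $x_k=v_{k+1}-v_k$ its \emph{steps}.

\begin{lemma}\label{upper}
For any ladder with $v_n\ge w$, the reserve strategy satisfies
\begin{equation}\label{ub}
\lambda D\le n+Cv_0+C\sum_{k<n}\frac{x_k\Psi(v_k)}{P\{S>x_k\}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $t$ and $x$, and call a file \emph{short} if its remaining size is at most $x$. Suppose that a short file is present at $t$. Let $u$ be the supremum of the earlier times at which none is present. During $(u,t]$ only short files are served. Among the files that arrived before $u$, only the one in service can become short at $u$, and its remaining size is then $x$. Thus the files that are not short at $t$ hold at least $Z(u-)-x+A_x[u,t]$ data. Subtracting this from $Z(t)$ gives
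\begin{equation}\label{srpt}
\text{data in short files at }t\;\le\;x+G(t)+H_x(t).
\end{equation}
This holds on each sample path for all such $x$ at once.

We first count the short files for $x=x_*:=m/(4\lambda)$. Let $a$ be the number of arrivals in $[u,t]$. At most $1+a$ files are short during $(u,t]$, and they receive all the Wi-Fi capacity. Hence $K(u,t]\le x_*(1+a)$, and
\[
1+a\le2+2a-K(u,t]/x_* .
\]
As $u$ moves back in time, the right side has drift $2\lambda-m/x_*=-2\lambda$. By (\ref{drift}), its supremum has bounded mean. So the mean number of files with remaining size at most $x_*$ is at most $C$.

Now let $y_1\le\dots\le y_{N(t)}$ be all the remaining sizes. Give file $i$ the position
\[
z_i=y_1+\dots+y_{i-1}-G(t)\in[-G(t),w).
\]
Inequality (\ref{srpt}) with $x=y_i$ shows that $z_i\le H_{y_i}(t)$. Suppose that $H_{x_k}(t)<v_k$. Then every file with $z_i\ge v_k$ has $y_i>x_k$, so the next position exceeds $v_{k+1}$. In this case $[v_k,v_{k+1})$ contains at most one position.

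In every case, an interval of length $\ell$ contains the positions of at most $1+\ell/x_*$ files with $y_i>x_*$. The number of these files is therefore at most
\[
1+\frac{G(t)+v_0}{x_*}+\sum_{k<n}\Big(1+\frac{x_k}{x_*}1\{H_{x_k}(t)\ge v_k\}\Big).
\]
Take expectations, let $t\to\infty$, and apply Lemmas \ref{excess} and \ref{drop}.
\end{IEEEproof}

\subsection{Minimum Mean Delay}
\begin{theorem}\label{thm}
Assume (\ref{load}) and exponential file sizes. Then (\ref{main}) holds as $\eps\to0$, uniformly in $\Delta\in[0,\infty]$. The reserve strategy with $w=2L/\theta$ attains the minimum up to an additive constant.
\end{theorem}
\begin{IEEEproof}
Here $P\{S>x\}=e^{-x}$ and $\delta(x)=(1+x)e^{-x}$. Each ladder below, or phase of a ladder, grows at least geometrically. Its ratios are $v_{k+1}/v_k=g+e_k$, with $g\in\{\gamma,\gai\}$ and $\sum_k|e_k|\le C$. It therefore takes $\ln(v'/v)/\ln g+O(1)$ steps to climb from $v$ to $v'$.

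\emph{Lower bound.} Let $b=\min\{1,1/(2\thi)\}$. Take first
\[
v_0=1,\qquad x_k=\thi v_k+v_k^{3/4},
\]
and keep the intervals $(v_k,v_{k+1}]$ contained in $(0,bM]$. There are $\ln M/\ln\gai+O(1)$ of them. By (\ref{qb}), each has
\[
q(x_k,v_k)\le e^{-L/2+CL^{2/3}}+Ce^{-cv_k^{1/3}},
\]
and these bounds have a bounded sum. If $\Delta>L$, then $M=L$ and Lemma \ref{lower} completes the lower bound.

Otherwise $\Delta\le M$. Take a second ladder with
\[
v_0=(1+8\lambda)M,\qquad x_k=\theta v_k+v_k^{3/4}+2\lambda M,
\]
and keep the intervals contained in $(0,bL]$. They are disjoint from the earlier ones. As $\sum_kM/v_k\le C$, there are $\ln(L/M)/\ln\gamma+O(1)$ of them. Each has $\theta v_k\le L/2$ and $2\lambda M\le v_k/4\le L/4$, so (\ref{qa}) gives
\[
q(x_k,v_k)\le CLe^{-L/4}+Cv_k^2e^{-v_k^{3/4}}.
\]
The sum is again bounded. Apply Lemma \ref{lower} to the two families together.

\emph{Upper bound.} For $w=2L/\theta$, Lemma \ref{drop} bounds the gap by $CL\eps^2$, which is below $\eps$ for small $\eps$. Start a ladder at a large constant $v_0$, with steps
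\[
x_k=\begin{cases}\thi v_k-v_k^{3/4},&\thi v_k\le c_0\Delta,\\
\theta v_k-v_k^{3/4},&\text{otherwise},\end{cases}
\]
and stop at the first $v_n\ge w$. In the first phase, $e^{-c_0\Delta}\le e^{-\thi v_k}$. So in both phases the $k$th term of the sum in (\ref{ub}) is at most $Cv_k^2\exp(Cv_k^{2/3}-v_k^{3/4})$, and the sum is bounded. The first phase, which may be empty, ends at height $\Theta(M)$. The ladder ends at height $\Theta(L)$. Hence $n$ equals the right side of (\ref{main}), and Lemma \ref{upper} completes the proof.
\end{IEEEproof}

\section{Performance Evaluations}
We now use these bounds to compare strategies and to study mobility. All comparisons are asymptotic in $\eps$. The $O(1)$ terms depend on $f$, and they can dominate $\ln\ln(1/\eps)$ at practical gaps. The numerical examples of \cite{ZYL} have $\lambda<m$, where the delay stays bounded, and are outside assumption (\ref{load}).

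\subsection{Comparison With the Deadline Strategy}
\begin{proposition}
Assume (\ref{load}) and exponential sizes, and let $\eps$ be small. At gap at most $\eps$, the strategy of \cite{ZYL} has $D\ge c/\eps$ for every mean deadline. Every strategy that learns the size of a file only by completing it has $D\ge cL$, for every horizon.
\end{proposition}
\begin{IEEEproof}
In both cases, memorylessness gives $E[N(t)]=E[Z(t)]$. By (\ref{qb}) with $x=\infty$ and $v=L/(2\thi)$, every strategy has long-run mean backlog at least $cL$. This proves the second claim.

For the first, let $\hat\mu$ be the mean service rate offered by the deadline strategy. We may assume $\hat\mu>\lambda$, since otherwise $D=\infty$. As in \cite{ZYL}, let $p_{0,1}$ and $p_{0,2}$ be the stationary probabilities of an empty buffer in the cellular and Wi-Fi service states. The gap condition gives $\mu_2p_{0,2}\le\lambda\eps$. Balance at the empty Wi-Fi state gives $f_Cp_{0,1}\le(\lambda+f_F)p_{0,2}$. Hence
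\[
\hat\mu-\lambda=\mu_1p_{0,1}+\mu_2p_{0,2}\le C\eps .
\]
The stationary backlog is the supremum, over past intervals, of arrivals minus offered service. The offered service is independent of the arrivals, so Jensen's inequality gives
\[
E[Z]\ge E\sup_{r\ge0}\{A(-r,0]-\hat\mu r\}=\frac{\lambda}{\hat\mu-\lambda}.
\]
Thus $D\ge c/\eps$.
\end{IEEEproof}

The backlog bound in this proof also holds for strategies that see file sizes. The mean delay per \emph{bit} is therefore always at least of order $L$. The reserve strategy lowers the mean delay per \emph{file} by concentrating the waiting on a few large files.

\subsection{Mobility and Horizon}
The left side of (\ref{gamma}) increases with $\gamma$. For $\gamma>1$, the right side decreases with $\gamma$ and increases with $f$. Hence $\gamma$ increases strictly with $f$, and $\gamma\to\gai$ as $f\to\infty$. If $\lambda<\mu_2$, then (\ref{gamma}) forces $(1-1/\gamma)/f$ to stay bounded as $f\to0$, and taking the limit gives
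\[
\frac1{\ln\gamma}\sim\frac{R(1-R)\lambda(\mu_2-\lambda)}{(\lambda-R\mu_2)f}.
\]
So for exponential sizes and $\Delta=0$, the benefit of mobility observed in \cite{ZYL} persists in the leading term of the optimal delay.

Foresight substitutes for speed. By (\ref{main}), a horizon $\Delta\in[1,L]$ saves
\[
\Big(\frac1{\ln\gamma}-\frac1{\ln\gai}\Big)\ln\Delta+O(1)
\]
buffered files. At $\Delta=L$, mobility disappears from the leading term. A longer horizon saves only a bounded amount more, as does concurrent transmission.

For example, take $\mu_1=\mu_2=0.564$ as in \cite{ZYL}, and raise the load to $\lambda=0.3$. The pedestrian channel of \cite{ZYL} has $(f_C,f_F)=(0.007,0.016)$, and its vehicle channel has $(0.035,0.079)$. For $\Delta=0$, the coefficients of $\ln\ln(1/\eps)$ in $\lambda D^*$ are about $29.7$ and $8.1$. For $\Delta\ge L$, both are about $1.8$.

\subsection{Other File Size Distributions}
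The same lemmas show that the role of mobility depends on the tail of $S$. Let $\ln^*L$ be the number of logarithms needed to bring $L$ below $1$. By Weibull sizes we mean $P\{S>x\}=e^{-(x/\sigma)^\alpha}$, with $\sigma$ chosen so that $E[S]=1$.

\begin{theorem}
Assume (\ref{load}) and $E[S^2]<\infty$, and let $\eps\to0$.
\begin{enumerate}
\item For Weibull sizes with $\alpha>1$,
\[
\lambda D^*(\eps,0)\sim\frac{\alpha\,L^{1-1/\alpha}}{(\alpha-1)\sigma\theta}.
\]
The same holds for $\Delta=\infty$ with $\thi$ in place of $\theta$.
\item For Weibull sizes with $\alpha<1$, uniformly in $\Delta$,
\[
\lambda D^*(\eps,\Delta)=\frac{\ln\ln L}{\ln(1/\alpha)}+O(1).
\]
\item If $P\{S>x\}\ge x^{-p}$ for some $p$ and all large $x$, then $\lambda D^*(\eps,\Delta)=\ln^*L+O(1)$, uniformly in $\Delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $D^*$ is nonincreasing in $\Delta$, it suffices to treat $\Delta=0$ and $\Delta=\infty$. Let $\vartheta=\theta$ in the first case and $\vartheta=\thi$ in the second. Put $w_\pm=L/\vartheta\pm L^{3/4}$. All ladders start at a large constant and have steps of at least $1$.

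In Lemma \ref{lower} we keep the indices with $v_k\le w_-$. The terms of Lemma \ref{waste} that contain $\eps$ then sum to at most $CL\exp(CL^{2/3}-\vartheta L^{3/4})=o(1)$. The terms $Ce^{-cv_k^{1/3}}$ have a bounded sum. In Lemma \ref{upper} we take $w=w_+$, for which the gap is $o(\eps)$. It remains to choose steps that make the other error terms summable, and to count these steps.

For Weibull sizes, $\delta(x)\le CxP\{S>x\}$ when $x\ge\sigma$. Take $x_k=\sigma(\vartheta v_k\pm v_k^{3/4})^{1/\alpha}$, with the plus sign for the lower bound and the minus sign for the upper bound. Each remaining error term is at most a power of $v_k$ times $C\exp(Cv_k^{2/3}-v_k^{3/4})$, so they are summable. If $\alpha>1$ and $\beta=1-1/\alpha$, then $v_{k+1}^\beta-v_k^\beta\to\beta\sigma\vartheta^{1/\alpha}$. Both ladders then have $(1+o(1))L^\beta/(\beta\sigma\vartheta)$ steps, which proves part 1. If $\alpha<1$, then $\ln v_{k+1}=\alpha^{-1}\ln v_k+O(1)$. Hence $\ln v_k=\Theta(\alpha^{-k})$, which proves part 2.

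For part 3, take $x_k=e^{bv_k}$. For the lower bound, use $b=2\vartheta$ and $\delta(x)\le E[S^2]/x$. For the upper bound, use $b=\vartheta/(2p+2)$. The remaining error terms are at most $Ce^{-cv_k}$. As $v_0$ is large,
\[
\tfrac b2v_{k+1}\ge\exp\big(\tfrac b2v_k\big),\qquad 2bv_{k+1}\le\exp(2bv_k).
\]
Both ladders therefore reach height $\Theta(L)$ in $\ln^*L+O(1)$ steps.
\end{IEEEproof}

\section{Conclusion}
We have studied delayed offloading with known file sizes, at loads between the Wi-Fi capacity and the total capacity. For exponential sizes, the $\Omega(1/\eps)$ mean delay of the deadline strategy can be reduced to order $\ln\ln(1/\eps)$ and no further. A backlog threshold with SRPT attains the minimum up to an additive constant for every horizon. Mobility sets the leading coefficient when the coverage is not known in advance. It drops out of that coefficient when the coverage is known $\ln(1/\eps)$ time units ahead, and also under the heavier size distributions considered above.

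\end{document}
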